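# CONTINUAL LEARNING UNDER CONCEPT DRIFT: WHEN REPLAY CAN REPLACE ANY MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner may remember its past through raw examples, a penalty, a sketch or a generative model. We prove that raw examples suffice in two basic settings. Fix any family of classifiers, and suppose that some randomized learner with $S$ bits of memory comes within $\epsilon$ of joint training on two tasks that differ only in their labels. Then risk minimization on a weighted replay buffer of $\tilde O(S)$ examples comes within $\tilde O(\epsilon)$ of joint training on every stream, under arbitrary drift. A similar reduction holds for every smooth, strongly convex loss, when the competing learner also handles input drift and drift is reversible at the optimum. For arbitrary bounded losses we prove a one-sided version and show that the full statement is false. The reductions hold model by model and assume nothing about how the competing learner uses its memory. Their main ingredient is a memory lower bound in terms of the curvature of the optimal risk.

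## 1 INTRODUCTION

When the relation between inputs and labels drifts, the natural reference for a continual learner is joint training on all tasks seen so far. Joint training needs all the data, and methods for continual learning (CL) differ in what they keep instead. Some keep a quadratic penalty (Kirkpatrick et al., 2017), some a generator (Shin et al., 2017), and some a small buffer of examples (Chaudhry et al., 2019).

Our starting point is *Online Continual Learning under Real Concept Drift: A Statistical Perspective* (Anonymous). That paper combines a penalty with a reservoir buffer, studies how the error depends on the buffer size, and compares the method with a pooled oracle. It leaves better ways of filling the buffer to future work. Behind this lies a broader question: **for a given model, can any use of memory get substantially closer to the oracle than replay can?**

A lower bound for one hard model does not answer this question, because the model at hand may admit a clever summary. We answer it by a reduction: the existence of a good summary forces the existence of a good buffer.

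**Problem formulation** Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss, where $\mathcal W$ is any set of models and $\mathcal Z=\mathcal X\times\mathcal Y$. A task is a finitely supported distribution on $\mathcal Z$, such as the empirical distribution of a dataset. For a finitely supported signed measure $\mu$, put
$$L_\mu(\omega)=\sum_z\mu(z)\ell(\omega,z),\qquad L^*_\mu=\inf_{\omega\in\mathcal W}L_\mu(\omega).$$
We assume that the infimum is attained when $\mu$ is a distribution.

An **$S$-bit learner** sees tasks $D_1,\dots,D_T$ in order and then outputs $\hat\omega\in\mathcal W$. It sees the current task exactly and may perform any measurable computation. It has free access to a random seed of any length, but carries only $S$ other bits from one task to the next. A learner that sees only samples from each task is a special case.

The learner has **error at most $\epsilon$ at horizon $T$** if
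$$\mathbb E L_{\bar D}(\hat\omega)-L^*_{\bar D}\le\epsilon,\qquad \bar D=\frac1T\sum_{t=1}^TD_t, \tag{1}$$
for every sequence fixed in advance. We add **under real concept drift** when (1) is required only for sequences whose tasks share one input marginal.

A **replay learner** keeps weighted examples from the stream and outputs a minimizer of their weighted loss. Our contributions are as follows.

- For every classifier family, replay matches every randomized bounded-memory learner up to logarithms, with one example in place of each bit. The competitor need only handle two tasks under real concept drift (Theorem 1(a)).
- We prove the corresponding result for every smooth, strongly convex loss (Theorem 1(b)).
- For every bounded loss, a good $S$-bit learner yields a small unbiased buffer on which the joint-training model is nearly optimal (Theorem 2).

**Notations** The stream has $N$ examples, so $N=nT$ for $T$ tasks of size $n$. We fix $\epsilon\in(0,1)$ and set
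$$\Lambda=\log_2(8N/\epsilon),\qquad B=4\sqrt\Lambda .$$
The symbols $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\Lambda$. We write $\operatorname{osc}(f)=\sup f-\inf f$. For a subspace $U$, $P_U$ is the orthogonal projection and $g_U$ is a standard Gaussian vector in $U$.

## 2 RELATED WORK

Three lines of work bear on the question.

**Theory in continual learning** Knoblauch et al. (2020) show that optimal CL generally needs perfect memory. Chen et al. (2022) construct classes for which accuracy on every task needs memory linear in the number of tasks. Anonymous and Peng et al. (2026) give upper bounds for particular replay and regularization methods. These results do not compare replay with all learners on an arbitrary given model.

**Coresets and discrepancy** Borsos et al. (2020) use coresets as replay buffers. Discrepancy bounds give small coresets (Matoušek, 1995; Karnin and Liberty, 2019) and communication protocols for learning (Kane et al., 2019). Our algorithm uses known devices: Gaussian steps in a subspace (Lovett and Meka, 2015), multiplicative reweighting (Reis and Rothvoss, 2020), and merge-and-reduce (Bentley and Saxe, 1980). Our contribution is to derive good steps from an arbitrary learner.

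Discrepancy also gives space lower bounds for structures that answer all queries (Wei and Yi, 2018). A randomized learner has an easier job, since it only returns one model for the one future that occurs.

**Normal forms for streaming algorithms** The closest result in spirit is the reduction of turnstile streaming algorithms to linear sketches (Li et al., 2014). It uses very long streams with deletions and can fail for restricted streams (Kallaugher and Price, 2020). Our reduction uses no deletions, and its normal form is a weighted subset of the data. We know of no earlier reduction of this kind for randomized learners.

## 3 METHODOLOGY

### 3.1 THINNING A BUFFER

Let $D=\sum_iw_i\delta_{z_i}$ be a distribution with at most $N$ atoms, and let $I$ be a set of active indices. For a vector $u$ supported on $I$, define
$$D_u=\sum_iw_i\Big(1+\frac{u_i}{2B}\Big)\delta_{z_i}.$$
A **step** is a symmetric, finitely valued random vector $u$ supported on $I$ such that
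$$\sum_iw_iu_i=0,\qquad \|u\|_\infty\le B,\qquad \mathbb E\|u\|_2^2\ge |I|/10. \tag{2}$$
Steps preserve each weight in expectation, but repeated steps drive most weights toward zero.

We measure the damage done by a step in one of two ways. Its **uniform cost** is $\mathbb E\operatorname{osc}(L_{D_u}-L_D)$. For $\alpha\in(0,1]$, its **$\alpha$-cost** is
$$\sup_{D'}\Big\{L^*_{\alpha D+(1-\alpha)D'}-\mathbb E L^*_{\alpha D_u+(1-\alpha)D'}\Big\}, \tag{3}$$
where $D'$ ranges over tasks. This is the expected amount of overfitting that the step allows, for the worst fixed future $D'$.

---
**Algorithm 1** Thinning

1. **Input:** distribution $D$, budget $M$, and a choice of cost.
2. Set $I=\{i:w_i\ge\epsilon/N\}$.
3. **While** $|I|\ge M$: draw a step $u$ whose cost is within $\epsilon$ of the infimum, set $D\leftarrow D_u$, and remove from $I$ every index with $w_i<\epsilon/N$.
4. Move all weight outside $I$, if any, to one example outside $I$, chosen with probability proportional to its weight.
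5. **Output:** the resulting distribution $\hat D$.
---

### 3.2 ONLINE REPLAY

A block of level $l$ is a distribution that represents $2^l$ consecutive examples.

---
**Algorithm 2** Online Replay

For $j=1,\dots,N$:

1. Store $z_j$ as a block of level $0$.
2. **While** two blocks share a level $l$: apply Algorithm 1 to their average, and replace both by its output, at level $l+1$.
3. Give each block of level $l$ weight $2^l/j$, and output a minimizer $\hat\omega_j$ of the resulting loss.
---

**Remark 1.** *Algorithm 2 holds at most $M(\log_2N+2)\le M\Lambda$ examples and needs no task boundaries. It depends on the loss and the stated parameters, but never runs or inspects the learner with which it is compared.*

## 4 THEORETICAL GUARANTEE

The main theorem applies under either of two assumptions.

**Assumption 1** (Symmetric loss). *There are $k\ge2$ labels, and for each $x$ the sum $\sum_y\ell(\omega,(x,y))$ does not depend on $\omega$.*

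**Assumption 2** (Smooth, strongly convex loss). *Each $\ell(\cdot,z)$ is the restriction of a $\rho$-strongly convex function on $\mathbb R^p$ with $\tau$-Lipschitz gradient. The set $\mathcal W$ is convex and contains the unconstrained minimizer of $L_D$ for every task $D$.*

Assumption 1 is the symmetry condition of Ghosh et al. (2017). It covers the zero–one loss of any classifier family, including neural networks. Assumption 2 is a global, per-example form of the curvature condition in Anonymous.

For an integer $r\ge1$, call $\omega$ **$r$-reversible** if for every task $D$ there is a task $D'$ with $\nabla L_D(\omega)+r\nabla L_{D'}(\omega)=0$. Thus $r$ later tasks can cancel the pull of any one task at $\omega$.

Set $M=\lceil C(S+1)\Lambda^9\rceil$, and let $\bar D_j$ be the empirical distribution of the first $j$ examples.

**Theorem 1** (Replay matches every learner). *Algorithm 2 stores $O((S+1)\Lambda^{10})$ weighted examples and has the following guarantees.*

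*(a) Let Assumption 1 hold. Suppose that some $S$-bit learner has error at most $\epsilon$ at horizon $2$ under real concept drift. Then a deterministic version of Algorithm 2, using the uniform cost, satisfies*
$$L_{\bar D_j}(\hat\omega_j)-L^*_{\bar D_j}\le Ck\,\epsilon\,\Lambda^{17}$$
*for every stream and every $j\le N$.*

*(b) Let Assumption 2 hold. Suppose that some $S$-bit learner has error at most $\epsilon$ at horizon $2r+2$. Then Algorithm 2, using the $\frac1{r+1}$-cost, satisfies*
$$\mathbb E L_{\bar D_j}(\hat\omega_j)-L^*_{\bar D_j}\le C(r+1)^2(\tau/\rho)^2\,\epsilon\,\Lambda^{16}$$
*for every fixed stream and every $j\le N$ at which the minimizer of $L_{\bar D_j}$ is $r$-reversible.*

**Theorem 2** (Arbitrary losses). *Let $\ell$ be any loss with values in $[0,1]$. Suppose that some $S$-bit learner has error at most $\epsilon$ at horizon $2T$. Then there is a randomized replay learner, keeping at most $M$ examples between tasks, with the following property. For any fixed $T$ datasets of size $n$, with pooled distribution $\bar D$ and pooled minimizer $\omega^*$, its final buffer $\hat D$ satisfies*
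$$\mathbb E\hat D=\bar D,\qquad \mathbb E\big[L_{\hat D}(\omega^*)-L^*_{\hat D}\big]\le\Delta:=CT\epsilon\Lambda^{16}.$$
*If the losses are $\rho$-strongly convex on a convex set $\mathcal W$, its output satisfies $\mathbb E\|\hat\omega-\omega^*\|_2^2\le2\Delta/\rho$. Under Assumption 2, also $\mathbb EL_{\bar D}(\hat\omega)-L^*_{\bar D}\le\tau\Delta/\rho$.*

The theorems have three main consequences.

- *Form of memory.* In the settings of Theorem 1, a worst-case guarantee for any penalty, sketch or generator implies a nearly equal guarantee for replay.
- *Real concept drift.* In classification, handling one change of labels is enough to force the existence of a good buffer for input drift, many tasks, and streams that react to the learner.
- *Lower bounds.* An obstruction to thinning is an obstruction to all randomized learners, as Example 5.1 illustrates.

The proof rests on one observation. Fix a learner's memory state and average over an independent future. Its excess risk is then a fixed convex function of the past data, minus an affine function determined by the state. So $S$ bits approximate that convex function by $2^S$ affine pieces. We show that, for a suitably chosen future, this is impossible unless the optimal risk is nearly affine along a large subspace. That subspace supplies a cheap step.

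## 5 EXAMPLES

**Example 5.1** (**Linear classifiers**). Fix $p$, and consider halfspaces in $\mathbb R^p$ with the zero–one loss. For large $S$, no $S$-bit learner has error at most
$$\epsilon=S^{-1/2-1/(2p)}(\log S)^{-24}$$
at horizon $2$ under real concept drift.

To see this, we use the bound of Alon et al. (2023) on the $\gamma$-VC dimension of halfspaces. For every $d$, it gives points $x_1,\dots,x_d$ such that $\sup_h\sum_iu_ih(x_i)\ge\gamma\|u\|_1$ for all $u$, with $\gamma=c_pd^{-1/2-1/(2p)}$. Here $h$ ranges over $\pm1$-valued halfspaces.

Let $D$ be uniform on these points, all labeled $+1$, and take $N=d$. Since $\|u\|_1\ge\|u\|_2^2/B$, every step with all indices active has uniform cost at least $\gamma/(20B^2)$. If such a learner existed, Lemma 4(i) with $d=\lceil CS\log^9S\rceil$ would give $\gamma\le C\epsilon\log^{14}S$. This is false for large $S$.

The exponent is attained by replay. Matoušek (1995) gives $\epsilon$-approximations for halfspaces of size $O_p(\epsilon^{-2p/(p+1)})$, and these can be used in Algorithm 2.

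**Example 5.2** (**Robust regression**). Consider the loss $\log\cosh(x^\top\omega-y)+\frac12\|\omega\|_2^2$ with $\|x\|_2\le1$ and $|y|\le1$, and let $\mathcal W$ be the unit ball. After division by $2$, it satisfies Assumption 2 with $\tau/\rho=2$.

If $\|\omega\|_2\le1/4$, the unscaled gradients at $\omega$ have norm at most $5/4$. They also cover the ball of radius $\tanh(3/4)-1/4>5/16$ about the origin. Hence $\omega$ is $4$-reversible, and Theorem 1(b) holds with constants independent of $p$.

**Example 5.3** (**Some assumption is necessary**). Let $\mathcal Z$ be infinite. Take a model $\omega_0$ with constant loss $\epsilon$. For each finite nonempty $A\subset\mathcal Z$, take a model $\omega_A$ with loss $\epsilon(1-1/|A|)$ on $A$ and loss $1$ elsewhere.

Returning $\omega_0$ gives error at most $\epsilon$ with no memory. However, every minimizer on a buffer of $M$ examples is some $\omega_A$ with $A$ inside the buffer. On $N$ distinct examples, its excess loss is at least $1-M/N-\epsilon$. Thus Theorem 2 cannot be upgraded to an excess-risk bound for all losses.

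## REFERENCES

- N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *TheoretiCS*, 2023.
- Anonymous. Online continual learning under real concept drift: A statistical perspective. Manuscript.
- J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- Z. Borsos, M. Mutný, A. Krause. Coresets via bilevel optimization for continual learning and streaming. *NeurIPS*, 2020.
- A. Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.
- J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
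- Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.
- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- L. Peng, U. Tadipatri, Z. Xu, E. Eaton, R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- H. Shin, J. K. Lee, J. Kim, J. Kim. Continual learning with deep generative replay. *NeurIPS*, 2017.
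- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## A APPENDIX

### A.1 LIMITATION

The results concern what must be stored. We do not give an efficient way to find a cheap step, and the logarithmic powers are large. An example may take many bits to store, so the comparison is between bits and examples.

Competing learners must output a model in $\mathcal W$, and their error is taken in the worst case over task sequences. In Theorems 1(b) and 2 they must also tolerate input drift. We do not know whether the factor $T$ in Theorem 2 is necessary.

### A.2 TECHNICAL PROOFS

We use two standard facts about $a\sim\mathcal N(0,\sigma^2I)$.

- **Stein's identity** (Stein, 1981). For a Lipschitz vector field $f$, $\mathbb E\langle a,f(a)\rangle=\sigma^2\,\mathbb E\operatorname{div}f(a)$.
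- **The transport inequality** (Talagrand, 1996). If $\mathbb P(a\in A)\ge\beta$, then $a$ can be coupled with some $a'\in A$ so that $\mathbb E\|a-a'\|_2^2\le2\sigma^2\log(1/\beta)$.

Lemmas 1–3 share the following setting. Let $K_0$ be a Euclidean space of dimension $m\ge1$, let $\gamma\in(0,1]$, and suppose $\Lambda\ge\log_2(8m/\gamma)$. In particular $\Lambda\ge3$. Let $\Psi:K_0\to[0,\infty)$ be convex and Lipschitz, with $\Psi(0)=0$. Write $\psi(U,s)=\mathbb E\Psi(sg_U)$, and assume
$$\psi(K_0,s)\le s\quad\text{for } s\ge1,\qquad \psi(V,1)\ge\gamma\quad\text{whenever }\dim V\ge m/2. \tag{4}$$
By convexity, $\psi$ is increasing in $U$, and $\psi(U,\theta s)\le\theta\psi(U,s)$ for $0\le\theta\le1$.

**Lemma 1.** *There are mutually orthogonal subspaces $U_j$ of dimensions $q_j\ge1$, scales $s_j\in[1,2]$, and a number $W\ge\gamma/2$ with the following properties. The sum $K=\bigoplus_jU_j$ has dimension $q\ge m/(2\Lambda)$, and $\psi(K,1)\le4W$. Each $W_j:=\psi(U_j,s_j)$ lies in $[W,2W]$, and*
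$$\psi(U,\theta s_j)\le\theta^\Lambda\Big(\frac{\dim U}{q_j}\Big)^{1/\Lambda}W_j\qquad\text{for all }U\subseteq U_j,\ \theta\ge1. \tag{5}$$

*Proof of Lemma 1.* Start with $j=0$. While $\dim K_j\ge m/2$, choose $(U_j,s_j)$ to maximize
$$\psi(U,s)\,s^{-\Lambda}(\dim U)^{-1/\Lambda}$$
over nonzero $U\subseteq K_j$ and $s\ge1$. Then set $K_{j+1}=K_j\cap U_j^\perp$. The maximum exists by compactness, since the objective is at most $s^{1-\Lambda}$. Maximality gives (5), which is trivial for $U=0$.

Compare with the choice $(K_j,1)$ and use $m^{1/\Lambda}\le2$. This gives
$$W_js_j^{-\Lambda}\ge\psi(K_j,1)/2\ge\gamma/2 .$$
Since $W_j\le s_j$, we get $s_j^{\Lambda-1}\le2/\gamma$. Hence $s_j\le2$ and $W_j\in[\gamma/2,2]$.

The chosen subspaces have total dimension greater than $m/2$. At most $\Lambda$ intervals $[W,2W]$ with $W\ge\gamma/2$ cover $[\gamma/2,2]$. Keep only the indices whose $W_j$ lies in the interval of largest total dimension. If $j_0$ is the first index kept, then $K\subseteq K_{j_0}$, so $\psi(K,1)\le2W_{j_0}\le4W$. □

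From now on, derivatives and traces are taken in $K$. Set
$$\zeta=\frac1{16\Lambda^2},\qquad \sigma=\frac1{1000\Lambda^2},\qquad \kappa=\frac W{20\Lambda},\qquad \bar s_j=\frac{s_j}{1-\zeta}.$$
Let $g,g'$ be standard Gaussians in $K$, and let $J=j$ with probability $q_j/q$. With all choices independent, define
$$a=\sigma g,\qquad b=\sigma g'+\bar s_Jg_{U_J},\qquad F(x)=\mathbb E\Psi(x+b).$$
Since $\bar s_j^2\le5$, both $a$ and $b$ are mixtures of centered Gaussians with covariance at most $6I$. Also define
$$\Gamma=\Gamma_++\Gamma_-,\qquad \Gamma_\pm(x)=\zeta\,\mathbb E\Psi\big(\pm(x+2\sigma g')/\zeta\big).$$
The functions $F$ and $\Gamma$ are smooth and convex on $K$. Since $\sqrt5\sigma\le\zeta$,
$$\mathbb E\Gamma(a)=2\zeta\,\psi(K,\sqrt5\sigma/\zeta)\le2\sqrt5\sigma\,\psi(K,1)\le18\sigma W. \tag{6}$$

**Lemma 2.** *If $x\in K$ and $\Gamma(x)\le W/(12\Lambda)$, then $\nabla^2F(x)$ has at least $\sigma^2q/160$ eigenvalues that are at least $\kappa/(4q)$.*

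*Proof of Lemma 2.* Convexity, nonnegativity and $\Psi(0)=0$ give, for all $v$ and $y$,
$$\Psi((1-\zeta)y)-\zeta\Psi(-v/\zeta)\le\Psi(v+y)\le\Psi\big(y/(1-\zeta)\big)+\zeta\Psi(v/\zeta).$$
Take $v=x+\sigma'g'$ with $\sigma'\in\{\sigma,2\sigma\}$, and $y=\bar s_jg_U$ with $U\subseteq U_j$. By Jensen's inequality, $\zeta\mathbb E\Psi(\pm v/\zeta)\le\Gamma_\pm(x)$. Using (5) and $(1-\zeta)^{-2\Lambda}\le e^{1/(4\Lambda)}$, we obtain
$$\mathbb E\Psi(x+\sigma'g'+\bar s_jg_{U_j})\ge W_j-\Gamma_-(x), \tag{7}$$
$$\mathbb E\Psi(x+\sigma'g'+\bar s_jg_U)\le e^{1/(4\Lambda)}\Big(\frac{\dim U}{q_j}\Big)^{1/\Lambda}W_j+\Gamma_+(x). \tag{8}$$

Put $G(y)=\mathbb E\Psi(y+\sigma g')$ and $H_j=\mathbb E\nabla^2G(x+\bar s_jg_{U_j})\succeq0$. Then
$$H:=\nabla^2F(x)=\sum_j\frac{q_j}qH_j.$$

*Upper bound on the trace.* Differentiating the Gaussian density and using convexity,
$$\sigma^2\operatorname{tr}\nabla^2G(y)=\mathbb E\langle\sigma g',\nabla\Psi(y+\sigma g')\rangle\le\mathbb E\big[\Psi(y+2\sigma g')-\Psi(y+\sigma g')\big].$$
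Thus (7) and (8) give
$$\sigma^2\operatorname{tr}H_j\le(e^{1/(4\Lambda)}-1)W_j+\Gamma(x)\le W/\Lambda=20\kappa. \tag{9}$$

*Lower bound on every half of $U_j$.* Let $U_j=U\oplus U'$ be an orthogonal decomposition with $\dim U\le q_j/2$. By Stein's identity, convexity, (7) and (8),
$$\begin{aligned}
\bar s_j^2\operatorname{tr}(P_{U'}H_j)&=\mathbb E\big\langle\bar s_jg_{U'},\nabla G(x+\bar s_jg_U+\bar s_jg_{U'})\big\rangle\\
&\ge\mathbb EG(x+\bar s_jg_{U_j})-\mathbb EG(x+\bar s_jg_U)\\
&\ge\big(1-2^{-1/\Lambda}e^{1/(4\Lambda)}\big)W_j-\Gamma(x)\\
&\ge\frac W{3\Lambda}-\frac W{12\Lambda}=5\kappa.
\end{aligned}$$
Therefore
$$\operatorname{tr}(P_{U'}H_j)\ge\kappa. \tag{10}$$

*Counting eigenvalues.* Let $Q$ project onto the eigenvectors of $H$ with eigenvalue at least $\kappa/(4q)$, and let $\nu$ be its rank. Put $\nu_j=\operatorname{tr}(QP_{U_j})$, so that $\sum_j\nu_j=\nu$.

The compression of $Q$ to $U_j$ has at most $q_j/2$ eigenvalues above $2\nu_j/q_j$. Let $U'$ be spanned by its other eigenvectors. Then $\|P_{U'}Q\|_{\rm op}^2\le2\nu_j/q_j$. For every $v\in K$, it follows that
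$$\|P_{U'}v\|_2^2\le2\|(I-Q)v\|_2^2+\frac{4\nu_j}{q_j}\|v\|_2^2 .$$
Together with (9) and (10), this gives
$$\kappa\le2\operatorname{tr}((I-Q)H_j)+\frac{80\kappa\nu_j}{\sigma^2q_j}.$$
Average with weights $q_j/q$. Since $\operatorname{tr}((I-Q)H)\le\kappa/4$, we get $\kappa/2\le80\kappa\nu/(\sigma^2q)$, as required. □

**Lemma 3** (Few affine pieces do not suffice). *Suppose $S+1\le cm\Lambda^{-9}$. For any family of at most $2^S$ affine functions $\varphi_\pi\le F$,*
$$\mathbb E\big[F(a)-\max_\pi\varphi_\pi(a)\big]\ge c\gamma\Lambda^{-13}.$$

*Proof of Lemma 3.* Set $\eta=10^{-8}\kappa\sigma^6$ and $\lambda=4q/\kappa$. For small enough $c$, we have $\eta\ge c\gamma\Lambda^{-13}$, and the condition on $S$ gives $\sigma^2(S+1)\le\lambda\eta$. Suppose that the expectation in the lemma is at most $\eta$. Define on $K$
$$R_\pi=F-\varphi_\pi+\frac{\eta}{18\sigma W}\,\Gamma .$$
These functions are nonnegative, smooth and convex. By (6), $\mathbb E\min_\pi R_\pi(a)\le2\eta$. Markov's inequality and a union bound give one function $R=R_\pi$ with
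$$\mathbb P(R(a)\le4\eta)\ge2^{-S-1}.$$

Let $x(a)$ minimize $\lambda R(x)+\frac12\|x-a\|_2^2$ over $K$. Compare it with the point $a'\in\{R\le4\eta\}$ supplied by the transport inequality:
$$\mathbb E\Big[\lambda R(x(a))+\tfrac12\|x(a)-a\|_2^2\Big]\le4\lambda\eta+\sigma^2(S+1)\le5\lambda\eta. \tag{11}$$
In particular $\mathbb E\Gamma(x(a))\le90\sigma W$. With probability at least $1/2$, we therefore have $\Gamma(x(a))\le180\sigma W\le W/(12\Lambda)$, so Lemma 2 applies at $x(a)$.

The equation $a=x(a)+\lambda\nabla R(x(a))$ shows that $x(\cdot)$ has Jacobian $(I+\lambda\nabla^2R(x(a)))^{-1}$. Hence
$$\operatorname{div}(a-x(a))=\sum_{i=1}^q\frac{\lambda h_i}{1+\lambda h_i},$$
where the $h_i\ge0$ are the eigenvalues of $\nabla^2R(x(a))\succeq\nabla^2F(x(a))$. When Lemma 2 applies, at least $\sigma^2q/160$ of these terms are at least $1/2$. Stein's identity, Cauchy–Schwarz and (11) now give
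$$\frac{\sigma^4q}{640}\le\mathbb E\langle a,a-x(a)\rangle\le\sigma\sqrt q\,\sqrt{10\lambda\eta}.$$
Thus $\eta\ge\kappa\sigma^6/(40\cdot640^2)>10^{-8}\kappa\sigma^6$, a contradiction. □

We now return to learners, with $\Lambda$, $B$ and $M$ as in the main text.

**Lemma 4** (A learner yields a cheap step). *Let $D$ have at most $N$ atoms, and let $I$ index at least $M$ of them.*

*(i) Under the hypotheses of Theorem 1(a), some step has uniform cost at most $Ck\epsilon\Lambda^{13}$.*

*(ii) Let $\ell$ be arbitrary, and suppose that some $S$-bit learner has error at most $\epsilon$ at horizon $2T$. For each $t\in\{1,\dots,T\}$, some step has $(t/T)$-cost at most $C\epsilon\Lambda^{13}$.*

*Proof of Lemma 4.* Let $K_0=\{u\in\mathbb R^I:\sum_iw_iu_i=0\}$, of dimension $m=|I|-1$. Define
$$\mu(u)=\begin{cases}D_u-D&\text{in case (i)},\\ \frac tTD_u+(1-\frac tT)D'&\text{in case (ii), for a future }D'.\end{cases}$$
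In case (i), references to $D'$ below can be ignored. In case (ii), read $k=2$.

Let $\omega_{D'}$ minimize $L_{\mu(0)}$, and put
$$\operatorname{Reg}(u,\omega)=L_{\mu(u)}(\omega)-L^*_{\mu(u)},\qquad \Psi_{D'}(u)=\operatorname{Reg}(u,\omega_{D'}).$$
The function $\Psi_{D'}$ is convex and nonnegative, and it vanishes at $0$. For each $\omega$, the difference $\Psi_{D'}-\operatorname{Reg}(\cdot,\omega)$ is affine. Moreover,
$$|\operatorname{Reg}(u,\omega)-\operatorname{Reg}(v,\omega)|\le\sum_iw_i|u_i-v_i|\le\|u-v\|_\infty. \tag{12}$$

Set $\gamma=Ck\epsilon\Lambda^{13}$. Fix any finitely supported law for $D'$, and let $\Psi=\mathbb E_{D'}\Psi_{D'}$. We claim that
$$\mathbb E\Psi(g_V)\le\gamma\quad\text{for some }V\subseteq K_0\text{ with }\dim V\ge m/2. \tag{13}$$
The first inequality in (12) gives the first condition in (4). In particular, (13) is trivial if $\gamma>1$. Otherwise, suppose that (13) fails. Then all of (4) holds, and $\Lambda\ge\log_2(8m/\gamma)$. Take $a$, $b$ and $F$ as constructed above, with $a$, $b$, $D'$ independent.

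*Truncation.* Let $\tilde a=a\,\mathbf 1\{\|a\|_\infty\le B\}$, and define $\tilde b$ in the same way. The Gaussian tail bound gives
$$\mathbb E\|a-\tilde a\|_\infty+\mathbb E\|b-\tilde b\|_\infty\le4Ne^{-B^2/12}\le\epsilon/2. \tag{14}$$

*Tasks in case (i).* Write $z_i=(x_i,y_i)$. For $\|u\|_\infty\le B$, define a task $\tilde D_u$ as follows. Draw $i$ with probability $w_i$ and use input $x_i$. Give it label $y_i$ with probability $(1+u_i/B)/k$, and share the remaining probability equally among the other labels.

The input marginal does not depend on $u$. By Assumption 1, up to a term independent of $\omega$,
$$L_{\tilde D_u}(\omega)=\frac1{(k-1)B}\sum_iw_iu_i\,\ell(\omega,z_i).$$
Present $\tilde D_{\tilde a}$ and then $\tilde D_{\tilde b}$. The excess pooled risk of $\omega$ is $\operatorname{Reg}(\tilde a+\tilde b,\omega)/(k-1)$.

*Tasks in case (ii).* Present $t$ copies of $D_{2\tilde a}$, then $t$ copies of $D_{2\tilde b}$, and then $2(T-t)$ copies of $D'$. These are distributions, and their average is $\mu(\tilde a+\tilde b)$. The excess pooled risk of $\omega$ is $\operatorname{Reg}(\tilde a+\tilde b,\omega)$.

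*The contradiction.* In either case, the learner's guarantee, (12) and (14) give
$$\mathbb E\operatorname{Reg}(a+b,\hat\omega)\le k\epsilon.$$
Fix a seed for which this holds. Let $\pi(a)$ be the memory state after the tasks that depend on $a$. The output has the form $\hat\omega(\pi(a),b,D')$. For each fixed state $\pi$,
$$0\le\mathbb E_{b,D'}\operatorname{Reg}\big(x+b,\hat\omega(\pi,b,D')\big)=F(x)-\varphi_\pi(x),$$
where $\varphi_\pi$ is affine. Hence $\mathbb E[F(a)-\max_\pi\varphi_\pi(a)]\le k\epsilon$. This contradicts Lemma 3 when the constants in $M$ and $\gamma$ are large enough, so (13) holds.

*One step for all futures.* The subspaces of dimension at least $m/2$ form a compact set, and $\mathbb E\Psi_{D'}(g_V)$ is continuous in $V$. Apply the minimax theorem (Sion, 1958) to laws of $V$ and finitely supported laws of $D'$. By (13), there is a random subspace $V$ with $\mathbb E\Psi_{D'}(g_V)\le\gamma$ for every $D'$.

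Let $u=g_V\mathbf 1\{\|g_V\|_\infty\le B\}$. This vector is symmetric, and $\mathbb E\Psi_{D'}(u)\le\gamma$ for every $D'$. Given $V$, truncation occurs with probability at most $1/12$, and $\mathbb E\|g_V\|_2^4\le3(\dim V)^2$. Cauchy–Schwarz therefore gives $\mathbb E\|u\|_2^2\ge m/4\ge|I|/8$.

Replace $u$ by its conditional mean on a sufficiently fine, finite, symmetric partition of $[-B,B]^I$. It now satisfies (2), and Jensen's inequality preserves the bounds on $\mathbb E\Psi_{D'}(u)$.

In case (i), $\operatorname{osc}(L_{D_u}-L_D)=\Psi(u)+\Psi(-u)$, so the uniform cost is at most $2\gamma$. In case (ii), $\mathbb Eu=0$ gives $L^*_{\mu(0)}-\mathbb EL^*_{\mu(u)}=\mathbb E\Psi_{D'}(u)\le\gamma$ for every $D'$. □

**Lemma 5** (Thinning). *In either case of Lemma 4, Algorithm 1 stops almost surely. Its output has at most $M$ atoms and satisfies $\mathbb E\hat D=D$. In case (i),*
$$\mathbb E\operatorname{osc}(L_{\hat D}-L_D)\le Ck\epsilon\Lambda^{16}. \tag{15}$$
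*In case (ii), for $\alpha=t/T$ and every task $D'$,*
$$L^*_{\alpha D+(1-\alpha)D'}-\mathbb EL^*_{\alpha\hat D+(1-\alpha)D'}\le\delta:=C\epsilon\Lambda^{16}. \tag{16}$$

*Proof of Lemma 5.* Consider the potential
$$Y=\sum_{i\in I}\log(2Nw_i/\epsilon).$$
While the loop runs, $1\le Y\le|I|\Lambda$. A step at most halves each weight. All terms therefore remain nonnegative, and removing indices cannot increase $Y$.

For $|v|\le1/2$, we have $\log(1+v)\le v-v^2/4$. By (2), a step decreases $Y$ in conditional expectation by at least
$$\frac{|I|}{160B^2}\ge\beta Y,\qquad \beta=\frac1{160B^2\Lambda}.$$
The probability of taking more than $j$ steps is thus at most $N\Lambda(1-\beta)^j$. So the loop stops almost surely, after $O(\Lambda^3)$ steps in expectation.

The weights form a bounded martingale, and the final merge is unbiased. Hence $\mathbb E\hat D=D$. The final merge leaves at most $M$ atoms and moves mass at most $\epsilon$, so it changes every loss by at most $\epsilon$.

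By Lemma 4, each step has conditional cost at most $Ck\epsilon\Lambda^{13}$ in case (i) and $C\epsilon\Lambda^{13}$ in case (ii). The triangle inequality for $\operatorname{osc}$ gives (15). For fixed $D'$, the differences in (3) telescope, and bounded convergence gives (16). □

*Proof of Theorem 1.* The storage bound follows from Remark 1. Let $\hat D_j$ be the weighted buffer at time $j$. Index the calls to Algorithm 1 made so far by $i$, in chronological order. Suppose call $i$ replaces $A_i$ by $\hat A_i$ and creates a block of level $l_i$. Then
$$\hat D_j-\bar D_j=\sum_i\frac{2^{l_i}}j(\hat A_i-A_i). \tag{17}$$
The levels do not depend on the random choices, and exactly $\lfloor j/2^l\rfloor$ calls have $l_i=l$, for each $l\ge1$.

(a) At each call, choose an outcome whose oscillation error is at most the bound in (15). This makes the algorithm deterministic. There are at most $\Lambda$ levels, and the coefficients in (17) at each level sum to at most $1$. Since $\hat\omega_j$ minimizes $L_{\hat D_j}$,
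$$L_{\bar D_j}(\hat\omega_j)-L^*_{\bar D_j}\le\operatorname{osc}(L_{\hat D_j}-L_{\bar D_j})\le Ck\epsilon\Lambda^{17}.$$

(b) Let $\omega^*$ minimize $L_{\bar D_j}$. This point is fixed by the stream. Put
$$e_i=\nabla L_{\hat A_i}(\omega^*)-\nabla L_{A_i}(\omega^*).$$
By Lemma 5, the $e_i$ are martingale differences.

Condition on the history before call $i$, and set $\alpha=1/(r+1)$. By reversibility, there is a task $D'$ such that $\omega^*$ minimizes the loss of $\alpha A_i+(1-\alpha)D'$, with zero gradient. The loss of $\hat\mu=\alpha\hat A_i+(1-\alpha)D'$ has gradient $\alpha e_i$ at $\omega^*$. Smoothness, unbiasedness and (16), with $t=1$ and $T=r+1$, give
$$\frac{\alpha^2}{2\tau}\,\mathbb E\|e_i\|_2^2\le\mathbb E\big[L_{\hat\mu}(\omega^*)-L^*_{\hat\mu}\big]\le\delta .$$
Since $\nabla L_{\bar D_j}(\omega^*)=0$, equation (17) and the orthogonality of martingale differences give
$$\mathbb E\|\nabla L_{\hat D_j}(\omega^*)\|_2^2\le2\tau(r+1)^2\delta\sum_{l:\,2^l\le j}\frac{2^l}j\le4\tau(r+1)^2\delta .$$
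Strong convexity gives $\|\hat\omega_j-\omega^*\|_2\le\|\nabla L_{\hat D_j}(\omega^*)\|_2/\rho$. By smoothness, the expected excess loss is at most $2(\tau/\rho)^2(r+1)^2\delta$. □

*Proof of Theorem 2.* Let $D_t$ be the empirical distribution of task $t$. After that task, apply Algorithm 1 with the $(t/T)$-cost to $\frac{t-1}t\hat D_{t-1}+\frac1tD_t$, and call the result $\hat D_t$. Define
$$\mu_t=\frac tT\hat D_t+\frac1T\sum_{s>t}D_s,$$
so that $\mu_0=\bar D$ and $\mu_T=\hat D$. By Lemma 5, $(\mu_t)$ is a martingale.

Apply (16) with $D'$ equal to the average of the remaining tasks, or to any task when $t=T$. This gives $\mathbb E[L^*_{\mu_{t-1}}-L^*_{\mu_t}]\le\delta$. Summing over $t$ and using unbiasedness,
$$\mathbb E\big[L_{\hat D}(\omega^*)-L^*_{\hat D}\big]=L^*_{\bar D}-\mathbb EL^*_{\hat D}\le T\delta .$$
Under strong convexity, $L_{\hat D}(\omega^*)-L^*_{\hat D}\ge\frac\rho2\|\hat\omega-\omega^*\|_2^2$. Under Assumption 2, also $L_{\bar D}(\hat\omega)-L^*_{\bar D}\le\frac\tau2\|\hat\omega-\omega^*\|_2^2$. These two inequalities give the remaining claims. □
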